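\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\curl}{\mathbf{curl}\,}
\newcommand{\HCurl}{H(\mathbf{curl})}
\newcommand{\HDiv}{H(\mathrm{div})}
\newcommand{\cT}{\mathcal{T}}

\title[Sharp rates for multigrid with DD smoothers]{Sharp convergence rates for multigrid methods with edge- and face-based nonoverlapping domain decomposition smoothers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the contraction numbers of multigrid methods with edge-based substructuring smoothers for 3D $\HCurl$ problems, and of their analogues for differential forms in any dimension. We work with lowest order elements, uniformly refined cubical meshes and a constant coefficient. Our two-sided estimates are uniform in the mesh size $h$, the coefficient and the number of smoothing steps. When the last two are fixed, the edge-based V--cycle has contraction number $1-\Theta(h)$, which disproves the edge-based part of a uniform convergence theorem of Oh. The W--cycle has contraction number $1-\Theta(|\log h|^{-1})$, and the face-based V--cycle for $\HDiv$ has $1-\Theta(|\log h|^{-2})$. For $r$-forms in $n$ dimensions, $1\le r<n$, convergence is uniform if and only if the cycle index exceeds $2^{n-r-1}$. On boxes, one additional scalar relaxation per coarse vertex makes the $\HCurl$ V--cycle uniformly convergent.
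\end{abstract}

\maketitle

\section{Introduction}
Our starting point is the three-dimensional boundary value problem
\begin{equation}\label{eq:model}
\curl(\alpha\,\curl u)+u=f\ \text{ in }\Omega,\qquad u\times\mathbf{n}=0\ \text{ on }\partial\Omega,
\end{equation}
with a constant $\alpha>0$. Its weak form is posed in $H_0(\mathbf{curl};\Omega)$, with the bilinear form $\alpha(\curl u,\curl v)+(u,v)$. An implicit time integrator for Maxwell's equations has to solve such a problem at every step.

A multigrid smoother for \eqref{eq:model} has to deal with the kernel of the curl. Hiptmair \cite{Hip} does so by relaxing potentials, and Arnold, Falk and Winther \cite{AFW} by solving on overlapping patches. Both constructions write the kernel as a sum of local kernels. The role of this property is explained in \cite{LWXZ}, and \cite{LP} gives recent examples from elasticity and Stokes flow in which an unresolved near-kernel destroys uniform convergence. Brenner and Oh \cite{BO} for $\HDiv$, and Oh \cite{Oh} for $\HCurl$, proposed smoothers built by substructuring, with the elements of the next coarser mesh as subdomains. There are two of them in \cite{Oh}, attached to coarse vertices and to coarse edges, and Theorem~10 there asserts uniform V--cycle convergence for both. Further experiments are reported in \cite{Oh2}.

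The edge-based smoother is in an unusual position. A gradient supported in the four coarse elements around a coarse edge has a potential that vanishes at every coarse vertex. The smoother therefore leaves these values of the potential to the coarse grid, whose own smoother passes some of them on again. We ask what this costs, and how much smoothing or coarse grid work is needed to make up for it.

We answer the question for the lowest order elements on uniformly refined cubical meshes. The domain is a union of unit cubes, subject to a mild condition on the initial mesh, and need not be convex. Consider the cycle on level $k$ with mesh sizes $h_\ell=2^{-\ell}$, with $m$ pre- and post-smoothing steps, and with $\mu$ recursive calls. Let $E_k$ be its error propagation operator, and put
\begin{equation}\label{eq:L}
L=\#\{\ell:\ 1\le\ell\le k,\ mh_\ell^2\le\alpha\}.
\end{equation}
Theorem~\ref{thm:main} shows that the gap $1-\|E_k\|_a$ has the following order, with constants independent of $k$, $\alpha$ and $m$.
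\begin{center}
\begin{tabular}{l|c|c|c}
 & V--cycle & W--cycle & $\mu\ge3$\\ \hline
3D $\HCurl$, edge-based & $2^{-L}$ & $(L+1)^{-1}$ & $1$\\
3D $\HDiv$, face-based & $(L+1)^{-2}$ & $1$ & $1$\\
2D $\HCurl$, edge-based & $(L+1)^{-2}$ & $1$ & $1$
\end{tabular}
\end{center}
The theorem gives the exact order for $r$-forms in $n$ dimensions, for all $1\le r<n$ and all $\mu$. The first entry of the table can be written as
\begin{equation}\label{eq:Vrate}
1-\|E_k\|_a\asymp\min\bigl\{1,\ h_k\bigl(1+\sqrt{m/\alpha}\,\bigr)\bigr\}.
\end{equation}
Thus the edge-based part of \cite[Theorem~10]{Oh} is false, and a mesh independent rate requires on the order of $\alpha/h_k^2$ smoothing steps. The vertex-based part is not affected. The W--cycle lies exactly on the threshold, while three recursive calls give uniform convergence at linear cost. On boxes, Theorem~\ref{thm:repair} repairs the V--cycle itself. We believe that our face-based smoother is the one in \cite{BO}, in which case the uniform convergence asserted there also fails. We have not checked this against the text of \cite{BO}, and our claims refer to the definition in Section~\ref{sec:smoothers}.

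The closest earlier theory is that of hierarchical bases for scalar problems. There the condition numbers grow like $k^2$ in two dimensions \cite{Yse,BDY} and like $2^k$ in three \cite{Ong}. They can be stabilized by additional recursive calls \cite{AV,Vas}; see \cite{Tom} for vector problems. The smoothers considered here act on all degrees of freedom and are not hierarchical basis smoothers, but we show that they behave like them on the kernel. To our knowledge this connection is new, as are the two-sided bounds in $\alpha$, $m$ and $\mu$, including the rate at the critical cycle index.

Sections~\ref{sec:fem} and~\ref{sec:mg} describe the discretization and the algorithms, and Section~\ref{sec:analysis} contains the analysis. In Section~\ref{sec:numerics} we compare our rates with the computations in \cite{Oh}, and Section~\ref{sec:conclusions} closes with some remarks.

\section{Finite element discretization}\label{sec:fem}
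Fix $n\ge2$ and $1\le r\le n-1$, and put
\[
p=n-r,\qquad \mu_*=2^{p-1}.
\]
Let $\Omega\subset\mathbb{R}^n$ be the interior of a finite union of closed unit cubes of the integer lattice, and let $\cT_\ell$ be its partition into cubes of side $h_\ell=2^{-\ell}$. An \emph{$s$-cell} is a closed $s$-dimensional face of one of these cubes. It is \emph{interior} if its relative interior lies in $\Omega$. The union of the cubes that contain a cell $\tau$ is denoted by $\omega_\tau$. We assume throughout that
\begin{equation}\label{eq:mesh}
\text{every interior cell of $\cT_0$, including every cube, has a vertex in $\Omega$.}
\end{equation}
This holds for a box with at least two cubes in each direction. For $\cT_\ell$ with $\ell\ge1$ the same property is automatic, because one vertex of a cell is the center of the smallest cell of $\cT_{\ell-1}$ containing it.

Let $N_\ell^s$ be the lowest order tensor product space of $s$-forms $v=\sum_{|I|=s}v_I\,dx_I$ on $\mathbb{R}^n$ that vanish outside $\Omega$. The coefficient $v_I$ is piecewise constant in the variables $x_i$ with $i\in I$, and continuous and piecewise linear in each of the others. The degrees of freedom are the integrals $\int_\tau v$ over the interior $s$-cells, and the dual basis function $\phi_\tau$ is supported in $\omega_\tau$. We have $dN_\ell^s\subset N_\ell^{s+1}$.

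We write $N_\ell=N_\ell^r$. The discrete problem is to find $u\in N_k$ such that
\[
a(u,v):=\alpha(du,dv)+(u,v)=(f,v)\qquad\forall\,v\in N_k.
\]
For $(n,r)=(3,1)$ this is the N\'ed\'elec discretization of \eqref{eq:model}. For $(n,r)=(3,2)$ it is the Raviart--Thomas discretization of the corresponding $\HDiv$ problem.

The $L^2$ norm is $\|\cdot\|$, or $\|\cdot\|_D$ on a subset $D$, and $\|v\|_a^2=a(v,v)$. Adjoints and inequalities between operators refer to $a(\cdot,\cdot)$, and $\|v\|_B^2=a(Bv,v)$ for a positive definite operator $B$.

\section{Multigrid algorithms}\label{sec:mg}
\subsection{Triangulations and grid transfer operators}
The spaces $N_\ell$ are nested, and the grid transfers are the inclusion and its transpose. We denote the $a$-orthogonal projection onto $N_\ell$ by $P_\ell$. In the analysis we also use the interpolant
\[
\Pi_\ell v=\sum_\tau\Bigl(\int_\tau v\Bigr)\phi_\tau\qquad(v\in N_k^s,\ k\ge\ell),
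\]
where $\tau$ runs over the interior $s$-cells of $\cT_\ell$. It commutes with $d$, and $\Pi_{\ell-1}\Pi_\ell=\Pi_{\ell-1}$.

\subsection{Smoothers}\label{sec:smoothers}
Let $\ell\ge1$. We call the cells of $\cT_{\ell-1}$ coarse, and write $\Sigma_\ell$ for the set of interior coarse $r$-cells. Let $N_\ell(D)$ consist of the elements of $N_\ell$ that vanish outside $D$.

For a coarse cube $T$, let $P_T$ be the $a$-orthogonal projection onto $N_\ell(T)$. For $\sigma\in\Sigma_\ell$, let $P_\sigma$ be the $a$-orthogonal projection onto
\[
\{v\in N_\ell(\omega_\sigma):\ a(v,w)=0\ \text{ for all }w\in N_\ell(T)\text{ and all }T\supset\sigma\}.
\]
One smoothing step multiplies the error by $R_\ell=I-S_\ell$, where
\begin{equation}\label{eq:S}
S_\ell=\eta\Bigl(\sum_{T\in\cT_{\ell-1}}P_T+\sum_{\sigma\in\Sigma_\ell}P_\sigma\Bigr),\qquad 0<\eta\le\frac1\nu,\qquad \nu=2^{n-r}\binom nr .
\end{equation}
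For $(n,r)=(3,1)$ we have $\nu=12$, and $S_\ell$ is exactly the edge-based operator $M_{E,\ell}^{-1}A_\ell$ of \cite{Oh}. For $(n,r)=(3,2)$ we call it face-based.

From now on, $c$ and $C$ denote positive constants that depend only on $n$, $\Omega$ and $\eta$, and $A\asymp B$ means $cB\le A\le CB$.

By \eqref{eq:mesh}, every interior coarse cell $\tau$ of dimension at least $r$ has an interior $r$-face $\sigma$, and then $\omega_\tau\subset\omega_\sigma$. This gives the following covering property.
\begin{itemize}
\item[(C)] If an interior cell $e$ of $\cT_\ell$ lies in no coarse cell of dimension less than $r$, then $\phi_e$ is supported in $\omega_\sigma$ for some $\sigma\in\Sigma_\ell$.
\end{itemize}
In particular, the spaces $N_\ell(\omega_\sigma)$ span $N_\ell$.

The $a$-orthogonal projection onto $N_\ell(\omega_\sigma)$ is $Q_\sigma=P_\sigma+\sum_{T\supset\sigma}P_T$. Each coarse cube lies in at least one and at most $\nu$ of the patches $\omega_\sigma$. Hence $\sum Q_\sigma\le\nu I$ and $S_\ell\le\eta\sum Q_\sigma\le\nu S_\ell$, so that $0<S_\ell\le I$. With the additive Schwarz lemma \cite[Chapter~7]{BS} we also obtain
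\begin{equation}\label{eq:AS}
a(S_\ell v,v)\le\sum_\sigma\|Q_\sigma v\|_a^2,\qquad
\Bigl\|\sum_\sigma z_\sigma\Bigr\|_{S_\ell^{-1}}^2\le C\sum_\sigma\|z_\sigma\|_a^2
\end{equation}
for all $v\in N_\ell$ and $z_\sigma\in N_\ell(\omega_\sigma)$.

\subsection{The multigrid cycle}
Fix integers $m,\mu\ge1$. On level $0$ the problem is solved exactly. On level $\ell\ge1$ the cycle smooths $m$ times, applies $\mu$ cycles of level $\ell-1$ to the residual equation starting from zero, and smooths $m$ more times. The V--cycle is $\mu=1$ and the W--cycle is $\mu=2$. For fixed $m$ the cost is linear if $\mu<2^n$. The error propagation operators are
\begin{equation}\label{eq:E}
E_0=0,\qquad E_\ell=R_\ell^m\bigl(I-P_{\ell-1}+E_{\ell-1}^\mu P_{\ell-1}\bigr)R_\ell^m .
\end{equation}
By induction they are self-adjoint, and $0\le E_\ell\le R_\ell^{2m}<I$ for $\ell\ge1$.

We fix the finest level $k\ge1$, define $L$ by \eqref{eq:L}, and put $k_0=k-L$. Then
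\begin{equation}\label{eq:stiff}
\frac{mh_{k_0+i}^2}{\alpha}\le4^{1-i}\quad(1\le i\le L),\qquad\text{and either }k_0=0\text{ or }mh_{k_0}^2>\alpha .
\end{equation}

\section{Convergence analysis}\label{sec:analysis}
We begin with some elementary facts. For $0\le e<1$ and every integer $j\ge1$,
\begin{equation}\label{eq:scalar}
\frac{e^j}{1-e^j}\le\frac1j\,\frac{e}{1-e},\qquad
\frac{1+e^j}{1-e^j}\ge\frac1j\,\frac{1+e}{1-e}.
\end{equation}
The first inequality follows from $1+e+\dots+e^{j-1}\ge je^{j-1}$. The second follows by summing $e^i+e^{j-i}\le1+e^j$ over $0\le i<j$. For $G_\ell=I-R_\ell^{2m}$, the spectral theorem gives
\begin{equation}\label{eq:G}
S_\ell\le G_\ell\le2mS_\ell,\qquad (I-R_\ell^m)^2\le G_\ell\le I,\qquad G_\ell^{-1}\le I+(2mS_\ell)^{-1}.
\end{equation}

Next, let $g\ge0$ be locally integrable, and let $[g]_\ell$ be the function equal to the mean of $g$ on each cube of $\cT_\ell$. If $u$ is a form with piecewise multilinear coefficients on $\cT_\ell$ and $D$ is a union of cubes of $\cT_\ell$, the inverse estimate $\|u\|_{L^\infty(Q)}\le C|Q|^{-1/2}\|u\|_Q$ on each cube $Q$ gives
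\begin{equation}\label{eq:weight}
\int_D|u|\,g\,dx\le C\|u\|_D\,\|[g]_\ell\|_D .
\end{equation}
Let $\rho$ be the distance to a plane of codimension $t+1\ge2$ spanned by a cell of $\cT_0$. Then $[\rho^{-t}]_\ell\le C(\rho+h_\ell)^{-t}$, and integration over dyadic shells yields
\begin{equation}\label{eq:kappa}
\|[\rho^{-t}]_\ell\|^2\le C\kappa_t(\ell),\qquad \kappa_t(\ell):=\sum_{i=0}^\ell2^{(t-1)i}.
\end{equation}
We abbreviate $\kappa=\kappa_p$. Thus $\kappa(j)=j+1$ if $p=1$, and $\kappa(j)\asymp\mu_*^j$ if $p\ge2$.

\subsection{Stability estimates}
The first lemma is used for both the upper and the lower bounds.

\begin{lem}\label{lem:K}
For $\ell\ge1$ there are linear operators $K:N_\ell^s\to N_\ell^{s-1}$, $1\le s\le n$, with the following properties.
\begin{itemize}
\item[(a)] $v-\Pi_{\ell-1}v=dKv+Kdv$ for $v\in N_\ell$.
\item[(b)] $\|Kv\|_T\le Ch_\ell\|v\|_T$ for every coarse cube $T$.
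\item[(c)] The coefficient $(Kv)_I$ vanishes wherever $x_i\in h_{\ell-1}\mathbb{Z}$ for all $i\notin I$.
\item[(d)] If $v\in N_\ell(\omega_\sigma)$ with $\sigma\in\Sigma_\ell$, then $v-dKv\in N_\ell(\omega_\sigma)$ and $\|v-dKv\|\le Ch_\ell\|dv\|$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\pi_i$ act on $w\,dx_I$ in the variable $x_i$ alone. On each coarse interval it replaces $w$ by its mean if $i\in I$, and by its linear interpolant if $i\notin I$. These operators commute with $d$ and with one another, and $\Pi_{\ell-1}=\pi_1\cdots\pi_n$.

For $i\notin I$, put $K_i(w\,dx_I)=0$ and $K_i(w\,dx_i\wedge dx_I)=\widetilde w\,dx_I$. Here $\widetilde w$ is the primitive in $x_i$ of $w$ minus its mean on each coarse interval, chosen to vanish at the coarse grid points. The operator $K_i$ anticommutes with $dx_j\wedge\partial_j$ for $j\ne i$, so the fundamental theorem of calculus gives $dK_i+K_id=I-\pi_i$. Set
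\[
K=\sum_{i=1}^n\pi_1\cdots\pi_{i-1}K_i .
\]
Then (a) follows by telescoping. All these operators act separately on each coarse cube, so $K$ preserves the boundary condition, and (b) follows by scaling. The $i$th summand contributes to $(Kv)_I$ only if $i\notin I$, and it vanishes for $x_i\in h_{\ell-1}\mathbb{Z}$. This proves (c).

Let $v\in N_\ell(\omega_\sigma)$. Every coarse $r$-cell other than $\sigma$ lies in a lattice cube that does not contain $\sigma$, so the integral of $v$ over it is zero. Hence $\Pi_{\ell-1}v=(\int_\sigma v)\phi_\sigma$. If $F\supset\sigma$ is a coarse $(r+1)$-cell, Stokes' theorem gives $\int_\sigma v=\pm\int_Fdv$. By scaling, $\|\Pi_{\ell-1}v\|\le Ch_\ell\|dv\|$. Since $v-dKv=\Pi_{\ell-1}v+Kdv$, this proves (d).
\end{proof}

\begin{lem}\label{lem:split}
For $z\in N_\ell$, $\ell\ge1$, we have
\begin{align}
\|z\|_{S_\ell^{-1}}^2&\le C(1+\alpha h_\ell^{-2})\|z\|^2,\label{eq:split1}\\
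\|z\|_{S_\ell^{-1}}^2&\le C\|z\|_a^2\qquad\text{if }\Pi_{\ell-1}z=0.\label{eq:split2}
\end{align}
\end{lem}
\begin{proof}
Expand $z$ in the basis $\{\phi_e\}$ and assign each term to a patch by (C). The $L^2$ stability of the basis, an inverse estimate and \eqref{eq:AS} give \eqref{eq:split1}.

If $\Pi_{\ell-1}z=0$, then $z=dy+z'$ with $y=Kz$ and $z'=Kdz$. Lemma~\ref{lem:K}(b) and an inverse estimate give $\|z'\|\le Ch_\ell\|dz\|\le C\|z\|$. Hence $\|z'\|_{S_\ell^{-1}}\le C\|z\|_a$ by \eqref{eq:split1}.

By Lemma~\ref{lem:K}(c), the degrees of freedom of $y$ vanish on all coarse $(r-1)$-cells. So (C) applies to every nonzero term in the basis expansion of $y$. Grouping the terms, we get $y=\sum y_\sigma$ with $dy_\sigma\in N_\ell(\omega_\sigma)$ and
\[
\sum_\sigma\|dy_\sigma\|_a^2=\sum_\sigma\|dy_\sigma\|^2\le Ch_\ell^{-2}\|y\|^2\le C\|z\|^2 .
\]
Now \eqref{eq:split2} follows from \eqref{eq:AS}.
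\end{proof}

\begin{rem}
The proof of \cite[Lemma~4]{Oh} uses that a field in the range of $I-P_{\ell-1}$ has zero mean tangential component on every coarse edge. This is true for $I-\Pi_{\ell-1}$, but not for the Ritz projection. Estimate \eqref{eq:split2} is the valid counterpart of that lemma.
\end{rem}

In three dimensions, bounds like the next one are familiar from iterative substructuring \cite{WTW,Tos}. Our proof averages cones over their apex, as in the regularized Poincar\'e operator \cite{CM}.

\begin{lem}\label{lem:interp}
For $v\in N_k$ and $k_0\le\ell\le k$, we have $\|\Pi_\ell v\|_a^2\le C\kappa(k-\ell)\|v\|_a^2$.
\end{lem}
\begin{proof}
Let $j=k-\ell$, which we may assume positive. We claim that for $1\le s\le n-1$, $w\in N_k^s$ and $T\in\cT_\ell$,
\begin{equation}\label{eq:local}
\|\Pi_\ell w\|_T^2\le C\kappa_{n-s}(j)\bigl(\|w\|_T^2+h_\ell^2\|dw\|_T^2\bigr).
\end{equation}
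Rescale so that $T$ is a unit cube and $w$ lives on the mesh of size $2^{-j}$. It suffices to bound $\int_\sigma w$ for each $s$-face $\sigma$ of $T$. Let $y*\tau$ denote the cone over a face $\tau$ with apex $y\in T$. Stokes' theorem holds for finite element forms on any polyhedron, as one sees by cutting it along the mesh. Thus
\begin{equation}\label{eq:cone}
\int_\sigma w=\int_{y*\sigma}dw+\int_{y*\partial\sigma}w .
\end{equation}
Let $\tau$ be a $q$-face of $T$, let $\rho$ be the distance to $\tau$, and let $u$ be a piecewise polynomial $(q+1)$-form. Substituting $z=x+\xi(y-x)$, we find
\begin{align*}
\int_T\Bigl|\int_{y*\tau}u\Bigr|\,dy
&\le C\int_0^1\!\int_\tau\int_T|u(x+\xi(y-x))|\,dy\,dx\,d\xi\\
&\le C\int_T|u(z)|\int_{\rho(z)/\sqrt n}^1\xi^{q-n}\,d\xi\,dz,
\end{align*}
because the points $x\in\tau$ with $|z-x|\le\sqrt n\,\xi$ form a set of measure at most $C\xi^q$, which is empty if $\rho(z)>\sqrt n\,\xi$.

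Put $t=n-q-1$. If $t\ge1$, the inner integral is at most $C\rho^{-t}$, and \eqref{eq:weight} and \eqref{eq:kappa} bound the whole expression by $C\kappa_t(j)^{1/2}\|u\|_T$. If $t=0$, the inner integral is a square integrable logarithm, and the bound is $C\|u\|_T$. Averaging \eqref{eq:cone} over $y$ and using these bounds with $q=s$ and $q=s-1$ proves \eqref{eq:local}.

Apply \eqref{eq:local} to $v$, noting that $h_\ell^2=4h_{\ell+1}^2\le4\alpha$. Then apply it to $dv$, using $d\Pi_\ell v=\Pi_\ell dv$ and $\kappa_{p-1}\le\kappa_p$. If $r+1=n$, the second step is immediate, since $\Pi_\ell$ is the $L^2$ projection on $n$-forms.
\end{proof}

\subsection{Residuals that the smoother misses}
By \eqref{eq:mesh} we may place the origin at an interior vertex of $\cT_0$, so that $(-1,1)^n\subset\Omega$. Write $x=(x',x'')$ with $x'\in\mathbb{R}^{r-1}$ and $x''\in\mathbb{R}^{p+1}$. Put $\rho=|x''|$ and $dx'=dx_1\wedge\dots\wedge dx_{r-1}$. For $r=1$ the variable $x'$ is absent and $dx'=1$.

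Let $v_{(j)}$ be the coefficient of $dx_j\wedge dx'$ in $v\in N_k$, and define
\begin{equation}\label{eq:Lambda}
\Lambda(v)=\sum_{j=r}^n\int_\Omega v_{(j)}\,\frac{x_j}{\rho}\,g\,dx,\qquad
g=\begin{cases}\rho^{-p},&p\ge2,\\ \rho^{-1}\log_2^+(h_{k_0}/\rho),&p=1.\end{cases}
\end{equation}
For the model problem \eqref{eq:model}, $\Lambda$ is the pairing with the Coulomb field $x/|x|^3$. The logarithmic weight is suggested by the classical examples for two-dimensional hierarchical bases.

Let $y\in N_k^{r-1}$, and let $y_0$ be its coefficient of $dx'$. Then $(dy)_{(j)}$ equals $\partial_jy_0$ plus derivatives in the variables $x'$. The latter integrate to zero in \eqref{eq:Lambda}, so
\begin{equation}\label{eq:Lambdad}
\Lambda(dy)=\int g\,\partial_\rho y_0\,dx .
\end{equation}
Define $u_\ell\in N_\ell$ and, for $\ell\ge1$, $\varepsilon_\ell\ge0$ by
\[
a(u_\ell,v)=\Lambda(v)\quad\forall\,v\in N_\ell,\qquad \varepsilon_\ell^2=a(G_\ell u_\ell,u_\ell).
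\]
Note that $P_{\ell-1}u_\ell=u_{\ell-1}$. The number $\varepsilon_\ell^2$ is the energy removed from the error $u_\ell$ by $m$ smoothing steps.

\begin{lem}\label{lem:residual}
{\rm(a)} If $p\ge2$, then $\|u_\ell\|_a^2\asymp\mu_*^\ell$ for $0\le\ell\le k$, and $\varepsilon_\ell^2\le C(mh_\ell^2/\alpha)\,\mu_*^\ell$ for $1\le\ell\le k$.

{\rm(b)} If $p=1$ and $L\ge1$, then $\|u_k\|_a^2\ge cL^3$, $\|u_{k_0}\|_a\le C$, and $\varepsilon_\ell\le C$ for $k_0<\ell\le k$.
\end{lem}
\begin{proof}
By \eqref{eq:weight} we have $\|u_\ell\|_a\le C\|[g]_\ell\|$. To estimate $\varepsilon_\ell$, write $u_\ell=u'+u''$, where $u'$ and $u''$ represent the functionals $v\mapsto\Lambda(v-dKv)$ and $v\mapsto\Lambda(dKv)$ on $N_\ell$. For $v\in N_\ell(\omega_\sigma)$, Lemma~\ref{lem:K}(d) and \eqref{eq:weight} give
\[
|a(u',v)|\le Ch_\ell\|dv\|\,\|[g]_\ell\|_{\omega_\sigma}\le Ch_\ell\alpha^{-1/2}\|v\|_a\|[g]_\ell\|_{\omega_\sigma}.
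\]
This bounds $\|Q_\sigma u'\|_a$. Summing over $\sigma$ and using \eqref{eq:AS} and \eqref{eq:G}, we obtain
\begin{equation}\label{eq:eps}
\varepsilon_\ell^2\le4m\,a(S_\ell u',u')+2\|u''\|_a^2\le C\frac{mh_\ell^2}{\alpha}\|[g]_\ell\|^2+2\|u''\|_a^2 .
\end{equation}
By Lemma~\ref{lem:K}(c), the coefficient $y_0$ of $y=Kv$ vanishes on the plane $\rho=0$. In the rest of the proof, $\chi(x')$ is the indicator function of $[0,1]^{r-1}$, and $\psi_\ell(x'')=\prod_{j=r}^n(1-|x_j|/h_\ell)^+$.

(a) In polar coordinates for $x''$, \eqref{eq:Lambdad} becomes
\[
\Lambda(dy)=-|\mathbb{S}^p|\int y_0(x',0)\,dx'.
\]
Hence $u''=0$, and the upper bounds follow from \eqref{eq:kappa} and \eqref{eq:eps}. For $y=\chi\psi_\ell\,dx'\in N_\ell^{r-1}$ we have $|\Lambda(dy)|=|\mathbb{S}^p|$ and
\[
\|dy\|_a^2=\|\nabla\psi_\ell\|_{L^2(\mathbb{R}^{p+1})}^2=Ch_\ell^{p-1}.
\]
Therefore $\|u_\ell\|_a^2\ge\Lambda(dy)^2/\|dy\|_a^2\ge c\mu_*^\ell$.

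(b) Let $\ell=k_0+i$ with $0\le i\le L$. Since $g\le\rho^{-1}(i+\log_2^+(h_\ell/\rho))$, we have $[g]_\ell\le C(1+i)(\rho+h_\ell)^{-1}$. Moreover $[g]_\ell=0$ for $\rho\ge3h_{k_0}$. Thus
\[
\|[g]_\ell\|^2\le C(1+i)^3.
\]
This bounds $u_{k_0}$. By \eqref{eq:stiff}, it also bounds the first term on the right of \eqref{eq:eps} by a constant when $i\ge1$.

For $y=Kv$, an integration by parts in $\rho$ turns \eqref{eq:Lambdad} into
\[
\Lambda(dy)=\frac1{\ln2}\int_{\rho<h_{k_0}}y_0\,\rho^{-2}\,dx .
\]
On each cube $Q\in\cT_\ell$ we have $|y_0|\le C\|y_0\|_{L^\infty(Q)}\,\rho/(\rho+h_\ell)$. Indeed, either $\rho\ge h_\ell$ on $Q$, or $Q$ touches the plane on which $y_0$ vanishes. The cube means of $\rho^{-1}(\rho+h_\ell)^{-1}$ are at most $C(\rho+h_\ell)^{-2}$, a function whose $L^2$ norm is at most $Ch_\ell^{-1}$. As in \eqref{eq:weight}, it follows that
\[
|\Lambda(dKv)|\le Ch_\ell^{-1}\|Kv\|\le C\|v\|.
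\]
Hence $\|u''\|_a\le C$ and $\varepsilon_\ell\le C$.

Finally, take $y=\chi\psi\,dx'$ with $\psi=\sum_{i=1}^L\psi_{k_0+i}$. We have $|\nabla\psi|\le C(\rho+h_k)^{-1}$, and $\psi=0$ for $\rho\ge h_{k_0}$. So $\|dy\|_a^2\le CL$. Along each ray, $\psi_{k_0+i}$ decreases from $1$ to $0$ within $\rho\le\sqrt2\,h_{k_0+i}$, where $\log_2(h_{k_0}/\rho)\ge i-\frac12$. Therefore
\[
-\Lambda(dy)\ge2\pi\sum_{i=1}^L\Bigl(i-\frac12\Bigr)=\pi L^2,
\]
and $\|u_k\|_a^2\ge\Lambda(dy)^2/\|dy\|_a^2\ge cL^3$.
\end{proof}

\subsection{Convergence analysis of the multigrid algorithms}
Put $X_\ell=I-E_\ell$ and $Y_\ell=I-E_\ell^\mu$. The gap $1-\|E_k\|_a$ is the smallest eigenvalue of $X_k$. By \eqref{eq:E},
\begin{equation}\label{eq:X}
X_\ell=G_\ell+R_\ell^mY_{\ell-1}P_{\ell-1}R_\ell^m .
\end{equation}
Applied to this sum of two operators, the additive Schwarz lemma gives
\begin{equation}\label{eq:min}
\|v\|_{X_\ell^{-1}}^2=\min_{w\in N_{\ell-1}}\Bigl(\|v-R_\ell^mw\|_{G_\ell^{-1}}^2+\|w\|_{Y_{\ell-1}^{-1}}^2\Bigr).
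\end{equation}
Expanding the squares, we also have for all $v,w\in N_\ell$
\begin{equation}\label{eq:swap}
\|v-R_\ell^mw\|_{G_\ell^{-1}}^2-\|v\|_a^2=\|R_\ell^mv-w\|_{G_\ell^{-1}}^2-\|w\|_a^2 .
\end{equation}
These are recursive forms of well-known identities for subspace correction methods \cite{XZ,Vas}. We use them first to bound the gap from below.

\begin{lem}\label{lem:upper}
For any numbers $1=c_0\ge c_1\ge\dots\ge c_L\ge0$,
\[
\frac1{1-\|E_k\|_a}\le C\sum_{j=0}^L\frac{\kappa(j)}{\mu^j}c_j^2+C\sum_{j=0}^{L-1}\frac{\kappa(j)}{\mu^j}\,\frac{\alpha}{mh_{k-j}^2}(c_j-c_{j+1})^2 .
\]
\end{lem}
\begin{proof}
Let $D_\ell(v)=\|v\|_{X_\ell^{-1}}^2-\|v\|_a^2$. By \eqref{eq:min}, \eqref{eq:swap} and the first inequality in \eqref{eq:scalar},
\begin{equation}\label{eq:D}
D_\ell(v)\le\|R_\ell^mv-w\|_{G_\ell^{-1}}^2+\mu^{-1}D_{\ell-1}(w)\qquad\forall\,w\in N_{\ell-1}.
\end{equation}
By \eqref{eq:G} and \eqref{eq:split1},
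\begin{equation}\label{eq:Ginv}
\|z\|_{G_\ell^{-1}}^2\le C\Bigl(1+\frac{\alpha}{mh_\ell^2}\Bigr)\|z\|_a^2\qquad\forall\,z\in N_\ell .
\end{equation}
If $k_0=0$, then $D_{k_0}=0$. Otherwise $X_{k_0}\ge G_{k_0}$ and $mh_{k_0}^2>\alpha$. In both cases $D_{k_0}(w)\le C\|w\|_a^2$.

Let $v\in N_k$ with $\|v\|_a=1$, and put $v_\ell=c_j\Pi_\ell v$ for $\ell=k-j$, $0\le j\le L$. For $j<L$,
\[
R_\ell^mv_\ell-v_{\ell-1}=-(I-R_\ell^m)v_\ell+c_{j+1}(\Pi_\ell-\Pi_{\ell-1})v+(c_j-c_{j+1})\Pi_\ell v .
\]
We bound the three terms in the $G_\ell^{-1}$ norm by \eqref{eq:G}, by \eqref{eq:split2} with $G_\ell\ge S_\ell$, and by \eqref{eq:Ginv}, respectively. Lemma~\ref{lem:interp} and $\kappa(j+1)\le C\kappa(j)$ then give
\[
\|R_\ell^mv_\ell-v_{\ell-1}\|_{G_\ell^{-1}}^2\le C\kappa(j)\Bigl(c_j^2+\frac{\alpha}{mh_\ell^2}(c_j-c_{j+1})^2\Bigr).
\]
Also $D_{k_0}(v_{k_0})\le C\kappa(L)c_L^2$. Now iterate \eqref{eq:D} along the sequence $v_\ell$, and take the supremum of $1+D_k(v)$ over $v$.
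\end{proof}

For the opposite bound, put $b_\ell=a(X_\ell u_\ell,u_\ell)$, so that
\begin{equation}\label{eq:Rayleigh}
1-\|E_k\|_a\le b_k/\|u_k\|_a^2 .
\end{equation}
The first estimate below is a weighted version of the classical comparison of multiplicative and additive methods.

\begin{lem}\label{lem:lower}
We have
\begin{align}
b_k&\le4\sum_{j=0}^{L-1}\mu^j\varepsilon_{k-j}^2+4\mu^L\|u_{k_0}\|_a^2,\label{eq:b1}\\
b_\ell^{1/2}&\le\|u_{\ell-1}\|_{Y_{\ell-1}}+2\varepsilon_\ell\qquad(1\le\ell\le k).\label{eq:b2}
\end{align}
\end{lem}
\begin{proof}
Let $H_\ell(v)=2\|v\|_{X_\ell^{-1}}^2-\|v\|_a^2$, which is at least $\|v\|_a^2$. If $w$ is the minimizer in \eqref{eq:min}, then \eqref{eq:swap} gives
\begin{align*}
H_\ell(v)&=\|v-R_\ell^mw\|_{G_\ell^{-1}}^2+\|R_\ell^mv-w\|_{G_\ell^{-1}}^2+2\|w\|_{Y_{\ell-1}^{-1}}^2-\|w\|_a^2\\
&\ge\tfrac12\|v-w\|_{G_\ell^{-1}}^2+\mu^{-1}H_{\ell-1}(w).
\end{align*}
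Here we used the second inequality in \eqref{eq:scalar}. We also used that the first two vectors add up to $(I+R_\ell^m)(v-w)$, where $I+R_\ell^m\ge I$ commutes with $G_\ell$.

Starting from $v_k=X_ku_k$ and taking successive minimizers, we obtain $v_\ell\in N_\ell$ with
\[
\sum_{j=0}^{L-1}\mu^{-j}\|v_{k-j}-v_{k-j-1}\|_{G_{k-j}^{-1}}^2+\mu^{-L}\|v_{k_0}\|_a^2\le2H_k(v_k)\le4b_k .
\]
On the other hand,
\[
b_k=\Lambda(v_k)=\sum_{\ell=k_0+1}^ka(u_\ell,v_\ell-v_{\ell-1})+a(u_{k_0},v_{k_0}).
\]
The Cauchy--Schwarz inequality now proves \eqref{eq:b1}.

By \eqref{eq:X},
\[
b_\ell=\varepsilon_\ell^2+\|u_{\ell-1}-P_{\ell-1}(I-R_\ell^m)u_\ell\|_{Y_{\ell-1}}^2.
\]
Since $Y_{\ell-1}\le I$ and $\|(I-R_\ell^m)u_\ell\|_a\le\varepsilon_\ell$, this implies \eqref{eq:b2}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $1\le r<n$, assume \eqref{eq:mesh}, and use the smoother \eqref{eq:S}. Put $\mu_*=2^{n-r-1}$ and $\theta=\mu/\mu_*$, and let $L$ be given by \eqref{eq:L}. For all $k,m,\mu\ge1$ and $\alpha>0$,
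\[
1-\|E_k\|_a\asymp
\begin{cases}
1,&\mu>\mu_*,\\[2pt]
(L+1)^{-2},&\mu=\mu_*=1,\\[2pt]
(L+1)^{-1},&\mu=\mu_*\ge2,\\[2pt]
\theta^L+\dfrac{mh_k^2}{\alpha}\displaystyle\sum_{j=0}^{L-1}(4\theta)^j,&\mu<\mu_*,
\end{cases}
\]
with constants that depend only on $n$, $\Omega$ and $\eta$. The last expression is of order $\theta^L$ if $\theta>1/4$, which is always the case for $n=3$. In particular, for fixed $\alpha$ and $m$, convergence is uniform in $k$ if and only if $\mu>2^{n-r-1}$.
\end{thm}
\begin{proof}
\emph{Lower bounds for the gap.} If $\mu\ge\mu_*$, take all $c_j=1$ in Lemma~\ref{lem:upper}. In the first three cases, the sum $\sum_{j=0}^L\mu^{-j}\kappa(j)$ is at most $C$, $C(L+1)^2$ and $C(L+1)$, respectively.

Let $\mu<\mu_*$, so that $p\ge2$ and $\mu^{-j}\kappa(j)\le C\theta^{-j}$. Put
\[
\gamma_j=\theta^j\,\frac{mh_{k-j}^2}{\alpha}\quad(0\le j<L),\qquad \gamma_L=\theta^L,\qquad \Gamma=\sum_{j=0}^L\gamma_j .
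\]
Then $\Gamma$ is the expression in the theorem, and $\gamma_j\le\theta^j$ by \eqref{eq:stiff}. Choose $c_j=\Gamma^{-1}\sum_{i=j}^L\gamma_i$. The second sum in Lemma~\ref{lem:upper} is at most $C\Gamma^{-2}\sum\gamma_j=C/\Gamma$. For the first sum, Young's convolution inequality gives
\[
\sum_j\theta^{-j}c_j^2=\Gamma^{-2}\sum_j\Bigl(\sum_{i\ge j}\theta^{(i-j)/2}\,\theta^{-i/2}\gamma_i\Bigr)^2\le C\Gamma^{-2}\sum_i\theta^{-i}\gamma_i^2\le\frac C\Gamma .
\]

\emph{Upper bounds for the gap.} The gap is at most $1$, so we may assume that $L\ge1$ and $\mu\le\mu_*$. We use \eqref{eq:Rayleigh} in each case.

If $\mu<\mu_*$, then \eqref{eq:b1} and Lemma~\ref{lem:residual}(a) give $b_k\le C\mu_*^k\Gamma$, while $\|u_k\|_a^2\ge c\mu_*^k$.

If $\mu=\mu_*=1$, then \eqref{eq:b1} and Lemma~\ref{lem:residual}(b) give $b_k\le CL$, while $\|u_k\|_a^2\ge cL^3$.

It remains to treat $\mu=\mu_*\ge2$. By Lemma~\ref{lem:residual}(a) there is a constant $C_0$ with $\|u_\ell\|_a^2\le C_0\mu^\ell$ on all levels. For $\ell=k_0+i$, put $t_i=b_\ell/(C_0\mu^\ell)\in[0,1]$. Let $\Psi(t)=t-t^2/2$. For $0\le t\le1$,
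\[
1-(1-t)^\mu=\mu\int_0^t(1-s)^{\mu-1}\,ds\le\mu\Psi(t).
\]
Hence $Y_\ell\le\mu\Psi(X_\ell)$. Together with $\|X_\ell u_\ell\|_a\ge b_\ell/\|u_\ell\|_a$, this gives
\[
\|u_\ell\|_{Y_\ell}^2\le\mu\Bigl(b_\ell-\frac{b_\ell^2}{2\|u_\ell\|_a^2}\Bigr)\le C_0\mu^{\ell+1}\Psi(t_i).
\]
Moreover $\varepsilon_\ell^2\le C4^{-i}\mu^\ell$ for $i\ge1$, by Lemma~\ref{lem:residual}(a) and \eqref{eq:stiff}. Squaring \eqref{eq:b2}, we arrive at
\[
t_i\le\Psi(t_{i-1})+C2^{-i}\qquad(1\le i\le L).
\]
The function $\Psi$ is increasing and $1$-Lipschitz on $[0,1]$, and $1/\Psi(t)\ge1/t+1/2$. So its $q$th iterate at $1$ is at most $2/(q+2)$. Starting the recursion at $i_0=\lfloor L/2\rfloor$ gives
\[
t_L\le\frac{2}{L-i_0+2}+C2^{-i_0}\le\frac{C}{L+1}.
\]
Since $\|u_k\|_a^2\ge c\mu^k$, the gap is at most $Ct_L$.

Finally, $mh_k^2/\alpha\le4^{1-L}$ when $L\ge1$. This shows that $\Gamma\asymp\theta^L$ if $\theta>1/4$, and that $\Gamma\to0$ as $L\to\infty$ for every $\theta<1$. For fixed $\alpha$ and $m$ we have $L=k-O(1)$, and the last assertion follows.
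\end{proof}

Formula \eqref{eq:Vrate} is the case $(n,r,\mu)=(3,1,1)$, because $2^{-L}=h_k/h_{k_0}$. The constants do not depend on $\mu$, so letting $\mu\to\infty$ shows that the two-grid method converges uniformly. The deterioration is purely a multilevel effect.

\subsection{A uniformly convergent V--cycle}
Let $(n,r)=(3,1)$. For each interior vertex $V$ of $\cT_{\ell-1}$, let $\phi_V\in N_\ell^0$ be the nodal basis function on level $\ell$. Let $P_V$ be the $a$-orthogonal projection onto the span of $\nabla\phi_V$, and put
\[
S_\ell^+=S_\ell+\eta\sum_VP_V .
\]
The added term is Hiptmair's relaxation of potentials \cite{Hip}, restricted to the coarse vertices.

\begin{thm}\label{thm:repair}
Let $(n,r)=(3,1)$, let $\Omega$ be a box satisfying \eqref{eq:mesh}, and let $\eta\le1/13$. The V--cycle with $S_\ell^+$ in place of $S_\ell$ satisfies $\|E_k\|_a\le C/(C+2m)$ for all $k$, $m$ and $\alpha$.
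\end{thm}
\begin{proof}
The supports of the $\phi_V$ do not overlap, so $0<S_\ell^+\le13\eta I\le I$. For such a smoother, the classical V--cycle theory \cite{BH,BP} gives $\|E_k\|_a\le C_*/(C_*+2m)$, provided that on every level
\begin{equation}\label{eq:approx}
\|w\|_{(S_\ell^+)^{-1}}^2\le C_*\|w\|_a^2\qquad\forall\,w\in(I-P_{\ell-1})N_\ell .
\end{equation}
We use the estimates of \cite{AFW} for the discrete Helmholtz decomposition on convex domains, in the form recorded in \cite[Lemma~2]{Oh}. They state that such a $w$ can be written as $w=z+\nabla q$, with $z\in N_\ell$ and $q\in N_\ell^0$, where
\[
\|z\|\le\|w\|,\qquad\alpha\|z\|^2\le Ch_\ell^2\|w\|_a^2,\qquad\|q\|\le Ch_\ell\|w\| .
\]
By \eqref{eq:split1}, $\|z\|_{S_\ell^{-1}}\le C\|w\|_a$. Expand $q$ in the nodal basis. The gradient of each term belongs to one of the added spaces if its node is a coarse vertex, and to some $N_\ell(\omega_\sigma)$ otherwise, by (C). The energies of these gradients add up to at most $Ch_\ell^{-2}\|q\|^2\le C\|w\|^2$. Now \eqref{eq:AS} and the additive Schwarz lemma give \eqref{eq:approx}.
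\end{proof}

\section{Comparison with numerical experiments}\label{sec:numerics}
We report no new computations, since the predicted behavior is already visible in \cite[Table~1]{Oh}. Those experiments use the edge-based V--cycle with $\Omega=(-1,1)^3$ and $\eta=1/13$.

In this configuration our argument gives an explicit constant. Fix $k$ and $m$, and let $\alpha\to\infty$. Then all $\varepsilon_\ell\to0$, so \eqref{eq:b2} gives $b_k\le\|u_0\|_a^2+o(1)$. The curl-free fields in $N_0$ are the multiples of $\nabla\psi_0$, and therefore $\|u_0\|_a^2\to(4\pi)^2/\|\nabla\psi_0\|^2$. On the other hand, $\|u_k\|_a^2\ge(4\pi)^2/\|\nabla\psi_k\|^2$, and $\|\nabla\psi_k\|^2=2^{-k}\|\nabla\psi_0\|^2$. By \eqref{eq:Rayleigh},
\begin{equation}\label{eq:explicit}
\limsup_{\alpha\to\infty}\,2^k\bigl(1-\|E_k\|_a\bigr)\le1\qquad\text{for every $k$ and $m$.}
\end{equation}
The table below lists the contraction numbers of \cite{Oh} for $m=5$, the largest value tested there, and for $\alpha\ge1$. The scaled gap $2^k(1-\|E_k\|_a)$ is in parentheses.
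\begin{center}
\begin{tabular}{c|c|c|c|c}
 & $k=1$ & $k=2$ & $k=3$ & $k=4$\\ \hline
$\alpha=1$ & 0.677 (0.65) & 0.830 (0.68) & 0.917 (0.66) & 0.956 (0.70)\\
$\alpha=10$ & 0.691 (0.62) & 0.855 (0.58) & 0.933 (0.54) & 0.966 (0.54)\\
$\alpha=100$ & 0.693 (0.61) & 0.857 (0.57) & 0.934 (0.53) & 0.967 (0.53)
\end{tabular}
\end{center}
The gap is roughly halved by each refinement, in agreement with \eqref{eq:Vrate}. The scaled values are within a factor of two of the bound in \eqref{eq:explicit}.

\section{Concluding remarks}\label{sec:conclusions}
A substructuring smoother attached to coarse $r$-cells barely changes potentials on the coarse $(r-1)$-skeleton. The codimension of that skeleton determines how many recursive calls are needed to compensate.

The proof of Theorem~\ref{thm:main} uses the smoother only through $0<S_\ell\le I$ and the spectral equivalence of $S_\ell$ with $\sum Q_\sigma$. The same rates therefore hold for every symmetric smoother with these two properties, so they cannot be improved by another fixed choice of weights or by spectrally equivalent local solvers. We have not treated variable coefficients, higher order elements or unstructured meshes, and Theorem~\ref{thm:repair} is proved only on boxes.

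\end{document}
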